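# SUBLEVEL SETS VERSUS HALF-SPACES FOR CYCLICALLY PSEUDOMONOTONE HÖLDER EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

The linesearch method of Zhu, Yao and Postolache projects onto a sublevel set of the bifunction, but its analysis uses only a half-space containing that set. We measure what the smaller set can gain. Let the feasible set be bounded, and let the bifunction be cyclically pseudomonotone, convex in its second variable and $\nu$-Hölder in its first. We give an algorithm that reaches gap $\varepsilon$ with about $\varepsilon^{-2/\nu-2/(3\nu^2)}$ sublevel projections. On a suitable high-dimensional set, any method using only values, subgradients and adversarially chosen descent points needs about $\varepsilon^{-2/\nu-2/\nu^2}$ queries. Any method that beats the second exponent needs as many stronger queries as our algorithm, up to logarithms. For $\nu\le 2/3$, the total query count of the algorithm is also optimal up to logarithms.

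**Keywords:** equilibrium problem, cyclic pseudomonotonicity, sublevel set, projection, lower complexity bound.

**MSC2010:** 90C25, 90C60, 47J25, 65K10.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The equilibrium problem asks for $x\in C$ with

$$f(x,v)\ge 0,\quad\forall v\in C. \tag{1}$$

We call $x\in C$ an *$\varepsilon$-solution* if its gap $-\inf_{v\in C}f(x,v)$ is at most $\varepsilon$.

Problem (1) includes optimization, Nash games and variational inequalities ([1]). Many algorithms for it rely on Mastroeni's Lipschitz-type condition ([10]),

$$f(u,w)\le f(u,v)+f(v,w)+\zeta_1\|u-v\|^2+\zeta_2\|v-w\|^2. \tag{L}$$

We do not assume (L). Two monotonicity notions will be used. The bifunction $f$ is

(M1): *pseudomonotone* if $f(u,v)\ge0$ implies $f(v,u)\le0$;

(M2): *cyclically pseudomonotone* (cf. [5]) if, along any cycle $u_0,\dots,u_N=u_0$, the numbers $f(u_i,u_{i+1})$ can all be nonnegative only when they are all zero.

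Clearly (M2) implies (M1). Property (M2) holds, for example, when $f(u,v)$ has the sign of $g(v)-g(u)$ for some function $g$, as in fractional programming.

Without (L), one usually finds a point $u$ by a linesearch and then cuts with one of the sets

$$C(u)=\{v\in C:f(u,v)\le0\}\ \subset\ Q(u)=\{v\in C:\langle w,v-u\rangle\le0\},$$

where $w\in\partial f(u,\cdot)(u)$. Tran, Muu and Nguyen [15] and Vuong, Strodiot and Nguyen [16] work with the subgradient $w$; see [6] for a nonmonotone linesearch method. Iusem and Sosa [9] treat the sets $C(u)$ as a convex feasibility problem. Zhu, Yao and Postolache [17] combine the linesearch with a projection onto $C(u)$, but their estimate [17, (22)] replaces $C(u)$ by $Q(u)$.

Rates are known in neighbouring settings. Stonyakin et al. [13] treat monotone bifunctions satisfying (L) up to an additive error. Dang and Lan [4] treat generalized monotone variational inequalities with Hölder operators. Carmon et al. [3] obtain the exponent $2/3$ for convex minimization with a ball oracle. We know of no earlier bound that separates $C(u)$ from $Q(u)$ in the class considered here.

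This paper asks how far the method of [17] can be improved by using $C(u)$ fully. Suppose that $C$ is bounded, $f$ satisfies (M2), $f(u,\cdot)$ is convex and lower semicontinuous, and $f(\cdot,v)$ is $\nu$-Hölder uniformly in $v$, with $0<\nu\le1$. Put

$$\sigma=\frac2\nu+\frac2{3\nu^2},\qquad \tau=\frac2\nu+\frac2{\nu^2}. \tag{2}$$

Up to logarithmic factors, we prove the following.

- An $\varepsilon$-solution can be found with $\varepsilon^{-\sigma}$ projections onto sets $C(u)$ and $\varepsilon^{-\max\{\sigma,3/\nu\}}$ descent points.
- On a suitable high-dimensional set $C$, every method, even a randomized one, needs either $\varepsilon^{-\tau}$ values, subgradients and descent points, or $\varepsilon^{-\sigma}$ queries that reveal a whole function $f(u,\cdot)$.

For $\nu=1$, the algorithm uses $\varepsilon^{-8/3}$ projections and $\varepsilon^{-3}$ descent points, whereas half-space methods in this model need $\varepsilon^{-4}$ queries. The hard examples satisfy the hypotheses of [17], so the lower bound also applies to the class studied there. The upper bound needs (M2) and does not treat the fixed point constraint of [17].

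## 2. Preliminaries

We use the following notation.

- $P_E$ is the metric projection onto $E$.
- $t_+=\max\{t,0\}$ and $[t]=\min\{t_+,1\}$.
- A dot denotes differentiation along a path.

Fix $\nu\in(0,1]$ and $\varepsilon\in(0,1)$. Our assumptions are:

(A1): $\operatorname{diam}C\le1$ and $f(u,u)=0$ for all $u\in C$;

(A2): each $f(u,\cdot)$ is convex and lower semicontinuous;

(A3): $|f(u,v)-f(u',v)|\le\|u-u'\|^\nu$ for all $u,u',v\in C$;

(A4): $f$ is cyclically pseudomonotone.

Other diameters and Hölder constants reduce to these by scaling.

A *method* knows $C$, $\nu$ and $\varepsilon$, and may compute freely. It learns about $f$ through three kinds of queries at points of $C$.

(Q1): A *descent query* at $u$ returns either some $y\in C$ with $f(u,y)<-\varepsilon/2$, or a correct report that $u$ is an $\varepsilon$-solution. The oracle chooses among the valid answers.

(Q2): A *local query* at $(u,v)$ returns the germ of $f(u,\cdot)$ at $v$, and hence its value and all its subgradients there.

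(Q3): A *section query* at $u$ returns the whole function $f(u,\cdot)$ on $C$.

The minimizer of $f(u,\cdot)+\frac\varepsilon2\|\cdot-u\|^2$ on $C$ yields a valid answer to (Q1). An exact proximal step or a projection onto $C(u)$ costs one section query. Thus the algorithms of [17] fit this model.

**Lemma 2.1.** *Under (A1), (A2) and (A4), the sets $C(u)$, $u\in C$, have a common point.*

*Proof.* Let $v$ be a convex combination of $u_1,\dots,u_N$. Since $f(v,v)=0$, convexity gives $f(v,u_i)\ge0$ for some $i$, and so $v\in C(u_i)$. Fan's lemma [7] states that compact sets with this covering property have a common point. Apply it in the weak topology. □

**Lemma 2.2.** *Assume (A1) and (A2). Let $w^+=(1-t)w+tv$ with $w,v\in C$ and $0<t<1$. If $f(w^+,v)<0$, then $f(w^+,w)>0$.*

*Proof.* We have $0=f(w^+,w^+)\le(1-t)f(w^+,w)+tf(w^+,v)$. □

For $b\ge0$ and $z_1,\dots,z_N>0$, put $S_0=0$, $S_i=z_1+\dots+z_i$ and $S_{N+1}=\infty$. Define $W=W(b;z_1,\dots,z_N)\in\mathbb R^{N+1}$ by

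$$W_i=\min\{b,S_i\}-\min\{b,S_{i-1}\}.$$

Thus a mass $b$ fills boxes of sizes $z_1,z_2,\dots$ in order, and $W_{N+1}$ is the overflow.

**Lemma 2.3.** *Let $b$ be fixed and $z_i=e^{\xi_i(t)}$, where each $\xi_i$ is Lipschitz. Then $W$ is locally Lipschitz in $t$, and $\|\dot W\|_1\le2\sum_{i\le N}W_i|\dot\xi_i|$ almost everywhere.*

*Proof.* We may assume $b>0$. On the set where $S_{j-1}<b\le S_j$, we have $W_i=z_i$ for $i<j$, $W_j=b-S_{j-1}$, and $W_i=0$ for $i>j$. Locally Lipschitz functions that agree on a set have equal derivatives almost everywhere on it. Differentiating these formulas proves the bound. □

## 3. Main results

We begin with the upper bound. Put

$$\rho=\tfrac15(\varepsilon/4)^{1/\nu},\qquad\delta=\rho^{1+1/\nu},\qquad\alpha=\rho^{2/(3\nu)},\qquad\Delta=\delta/\alpha,$$

$$M=\lceil\rho^{-1}\ln(4\rho/\delta)\rceil,\qquad N=\lceil\alpha^{-1}\ln(1/\rho)\rceil.$$

Then $\delta\le\Delta\le\rho$, $(5\rho)^\nu=\varepsilon/4$ and $(2\delta)^\nu\le\rho\varepsilon/4$.

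**Algorithm 3.1.** *Step 0.* Choose $x_0\in C$. Set $E=C$ and $x=x_0$.

*Step 1.* Start a *round* by setting $z=u=x$. Repeat $M$ times: obtain $y$ from a descent query at $u$, and replace $u$ by $(1-\rho)u+\rho y$.

*Step 2.* Obtain $y$ from a descent query at $\hat u=(1-\alpha)u+\alpha x$. Compute

$$\tilde u=\hat u+\alpha\rho(y-x),\qquad x'=P_{C(\tilde u)}(x).$$

*Step 3.* If $\|x'-x\|\le\Delta$, make a *serious step*: replace $u$ by

$$u^+=(1-\alpha)u+\alpha v,\qquad\text{where } v=(1-\rho)x'+\rho y.$$

Otherwise make a *null step*: replace $E$ by $\{w\in E:\langle x-x',w-x'\rangle\le0\}$, and then $x$ by $P_E(x_0)$.

*Step 4.* If $\|x-z\|>\rho$, go to Step 1. Otherwise go to Step 2.

*Criterion:* stop as soon as a descent query reports an $\varepsilon$-solution.

**Remark 3.1.** All queried points are convex combinations of points of $C$. The set $E$ always contains the point given by Lemma 2.1, so the algorithm is well defined. Step 1 consists of Frank–Wolfe steps [8]. The averaging in Step 2 comes from accelerated gradient methods [12], and the update of $x$ is a shrinking projection [14].

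**Proposition 3.1.** *Under (A1)–(A4), every round has fewer than $N$ serious steps.*

*Proof.* Suppose that a round has at least $N$ serious steps. Its first $M+N$ updates of $u$ apply maps of the form $w\mapsto(1-\rho)w+\rho y$ or $w\mapsto(1-\alpha)w+\alpha v$. Freeze the points $y$ and $v$, and let $T:C\to C$ be the composition of these maps. It is a contraction, so it has a fixed point $w_0$.

At a serious step, $\|v-z\|\le\rho+\Delta+\|x-z\|\le3\rho$. Since $(1-\alpha)^N\le\rho$, the set $T(C)$ lies within $4\rho$ of $z$. In particular $\|w_0-z\|\le4\rho$.

Apply the same maps successively to $w_0$, obtaining a cycle $w_0,\dots,w_{M+N}=w_0$. Write $w\mapsto w^+$ for one of its steps.

During Step 1 we have $\|w-u\|\le4\rho$, and so $\|w^+-u\|\le5\rho$. By (A3),

$$f(w^+,y)<-\varepsilon/2+(5\rho)^\nu<0.$$

After Step 1 we have $\|w-u\|\le4\rho(1-\rho)^M\le\delta$, and this bound persists. At a serious step, $\|u^+-\tilde u\|\le\alpha\Delta=\delta$. Hence $\|w^+-\tilde u\|\le2\delta$ and $\|w^+-\hat u\|\le5\rho$. Since $f(\tilde u,x')\le0$, assumption (A3) gives

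$$f(w^+,x')\le(2\delta)^\nu,\qquad f(w^+,y)<-\varepsilon/4.$$

By convexity, $f(w^+,v)<(2\delta)^\nu-\rho\varepsilon/4\le0$.

Lemma 2.2 now gives $f(w_{i+1},w_i)>0$ for every $i$. This contradicts (A4). □

**Theorem 3.1.** *Under (A1)–(A4), Algorithm 3.1 stops at an $\varepsilon$-solution. It uses $O(\varepsilon^{-\sigma}\ln(2/\varepsilon))$ projections onto sets $C(u)$ and $O(\varepsilon^{-\max\{\sigma,3/\nu\}}\ln(2/\varepsilon))$ descent queries. The constants depend only on $\nu$.*

*Proof.* The sets $E$ decrease. Hence, if $\bar x$ is any later value of $x$,

$$\|\bar x-x_0\|^2\ge\|x-x_0\|^2+\|\bar x-x\|^2.$$

A null step moves $x$ by more than $\Delta$, and a completed round moves it by more than $\rho$. So there are at most $\Delta^{-2}=\rho^{-2-2/(3\nu)}$ null steps and at most $\rho^{-2}+1$ rounds.

By Proposition 3.1, the number of projections is at most $\Delta^{-2}+(\rho^{-2}+1)N$. The number of descent queries exceeds it by at most $(\rho^{-2}+1)M+1$. □

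We now construct the examples for the lower bound. From here on, the constants in $O(\cdot)$ are absolute. Let $m\ge2$ be a power of two, let $d$ be a positive integer, and put

$$n=m^3,\quad q=n/2,\quad k=\log_2n,\quad A=4k,\quad B=\lceil n^\nu\rceil,\quad R=12A^2\sqrt B,\quad\eta=ne^{1-A}.$$

Note that $B\le n$ and $\eta\le n^{-4}$.

The idea is to impose $B$ blocks of constraints in order. Constraint $i$ of a block can be met by raising a concave function $\kappa_I$, for any dyadic interval $I\ni i$. Hence $k$ of these functions suffice to meet any initial segment of the constraints, which keeps the gap large. The coordinates on which $\kappa_I$ depends are hidden, which keeps progress slow. The functions $\kappa_I$ are of Nemirovski's type [11], as in [3]. Randomly hiding a chain is a standard device; see [2].

**One block.** Let $I$ range over the dyadic subintervals of $I_0=\{1,\dots,q\}$. Each $i\in I_0$ lies in exactly $k$ of them. A *slot* is a pair $(I,j)$ with $1\le j\le n$.

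Take the Euclidean space with coordinates $a_{I,j,l}$ $(1\le l\le d)$ and $c_\varpi$ $(\varpi\in\{1,\dots,d\}^n)$. Let $K$ be the cone on which all coordinates are nonnegative and

$$c_\varpi\le\sqrt n\,a_{I_0,j,\varpi_j}\quad\text{for all }\varpi,\ j.$$

Give each slot a *label* $\omega(I,j)\in\{1,\dots,d\}$, and define the linear functions

$$X_{I,j}=\sqrt n\,a_{I,j,\omega(I,j)},\qquad c=c_{\omega(I_0,\cdot)}.$$

Split $\{1,\dots,n\}$ into consecutive groups $G_1,\dots,G_m$ of size $m^2$. For $u,v\in K$, put

$$\begin{aligned}
\kappa_I(u)&=\min_j\{X_{I,j}(u)+j/n\},\\
\kappa'_I(u)&=\min_g\Big\{m^{-2}\sum_{j\in G_g}X_{I,j}(u)+g/m\Big\},\\
\kappa''_I(u)&=1+\max\Big\{1,\ q^{-1}\sum_{j>q}X_{I,j}(u)\Big\},\\
\hat\kappa_I(u,v)&=\min_j\big\{X_{I,j}(v)+j/n+2Am\,(j/n-\kappa'_I(u))_+\big\}.
\end{aligned} \tag{3}$$

These functions are Lipschitz in $u$, with constants $\sqrt n$, $\sqrt m$, $\sqrt2$ and $2A\sqrt n$ respectively. Since a minimum is at most an average,

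$$0\le\kappa_I(u)\le\min\{\kappa'_I(u),\ \kappa''_I(u),\ 1+\|u\|\}.$$

The definition of $K$ gives $0\le c\le\kappa_{I_0}$. Also $\hat\kappa_I(u,v)\ge\kappa_I(v)$. Equality holds at $v=u$, because an index $j$ attaining $\kappa_I(u)$ satisfies $j/n\le\kappa'_I(u)$.

For $i\le q$, define

$$\hat\xi_i(u,v)=A-\sum_{I\ni i}\hat\kappa_I(u,v),\qquad\text{and let}\qquad\hat\xi_{q+1}(u,v)=3A-c(v).$$

For $i\le q+1$, define

$$\xi_i(u)=\max\{\hat\xi_i(u,u),-A\},\qquad\theta_i(u)=[\xi_i(u)+A],\qquad\mu_i(u)=\max_{i'<i}\Big(A-\sum_{I\ni i'}\kappa''_I(u)\Big),$$

with $\mu_1=-\infty$. Thus $-A\le\xi_i\le3A$, and $\mu_i$ is nondecreasing in $i$. Next put

$$\gamma_i(u,v)=\sum_{I\ni i}[2-\mu_{\max I}(u)]\,\kappa_I(v)\quad(i\le q),\qquad\gamma_{q+1}(u,v)=[2-\mu_q(u)]\,c(v),$$

$$\Gamma(u,v)=\min_{i\le q+1}\{R\,[\mu_i(u)]+\gamma_i(u,v)\},$$

$$h_i(u,v)=\max\{\hat\xi_i(u,v),\ -A-\theta_i(u)\Gamma(u,v)\}-\xi_i(u).$$

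For $b\in[0,1]$, let $p=W(b;e^{\xi_1(u)},\dots,e^{\xi_q(u)})\in\mathbb R^{q+1}$, and set

$$F(b,u,v)=\max\Big\{\sum_{i\le q+1}p_ih_i(u,v),\ -b\big(4A+\tfrac12\Gamma(u,v)\big)\Big\},\qquad Z(u)=\min\Big\{1,\sum_{i\le q+1}e^{\xi_i(u)}\Big\}. \tag{4}$$

**Proposition 3.2.** *The following hold for $u,v\in K$ and $b\in[0,1]$.*

(i) *$0\le\Gamma\le k(1+\|v\|)$ and $|h_i|\le4A+\Gamma$.*

(ii) *$F(b,u,\cdot)$ is convex, $F(b,u,u)=0$, and $F(b,u,v)\le\sum_ip_i(\xi_i(v)-\xi_i(u))$.*

(iii) *If $p_i>0$, then $\Gamma\le\gamma_i$. If $b\le Z(u)$ or $c(u)\le4A-1$, then*

$$\sum_ip_ih_i\le4Ab-(b-\eta)_+\Gamma. \tag{5}$$

(iv) *If $c(u)\ge2A$, then $\xi_i(u)=-A$ for all $i\le q$. If $c(u)\le3A$, then $Z(u)=1$. The function $\ln Z$ is $1$-Lipschitz.*

*Proof.* (i) Use $\Gamma\le\gamma_1$, $\hat\xi_i\le 3A$ and $-A\le\xi_i\le3A$.

(ii) The functions $\hat\kappa_I$ and $\Gamma$ are concave in $v$, so $h_i$ and $F$ are convex in $v$. If $\hat\xi_i(u,u)\ge-A$, then clearly $h_i(u,u)=0$. Otherwise $\theta_i(u)=0$, and again $h_i(u,u)=0$. Finally, $h_i(u,v)\le\xi_i(v)-\xi_i(u)$, and the right side is at least $-4A$. This bounds both entries of the maximum in (4).

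(iii) If $p_i>0$, then $\xi_{i'}(u)<0$ for all $i'<i$. Since $\kappa''_I\ge\kappa_I$, this gives $\mu_i(u)<0$, and so $\Gamma\le\gamma_i$. As $\hat\xi_i\le3A-\gamma_i$, we obtain $h_i\le4A-\theta_i\Gamma$.

Under either hypothesis, $\theta_i<1$ implies $p_i\le e^{\xi_i}\le e^{1-A}$. Hence $\sum_ip_i\theta_i\ge(b-\eta)_+$, which proves (5).

(iv) The first claim follows from $\kappa_{I_0}\ge c$, and the second from $\xi_{q+1}\ge0$. Together they give $Z=\min\{1,qe^{-A}+e^{\xi_{q+1}}\}$. It remains to note that $\xi_{q+1}$ is $1$-Lipschitz. □

**The bifunction.** Take $B$ blocks, each with its own labels, and mark their functions by a subscript $\beta$. Define

$$\mathcal C=\{u=(u_1,\dots,u_B)\in K^B:\|u\|\le R\},\qquad\pi(u)=W(1;Z_1(u_1),\dots,Z_B(u_B)),$$

$$\phi(u,v)=\frac1{\|\pi(u)\|}\sum_{\beta\le B}F_\beta(\pi_\beta(u),u_\beta,v_\beta). \tag{6}$$

The set $\mathcal C$ does not depend on the labels. The norm of $\pi$ is Euclidean, so $\|\pi\|\ge(B+1)^{-1/2}$.

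**Proposition 3.3.** *The bifunction $\phi$ vanishes on the diagonal, is convex in $v$, and is cyclically pseudomonotone. Moreover,*

$$|\phi(u,v)-\phi(u',v)|\le O(A^2R)\,\|u-u'\|^\nu,\quad\forall u,u',v\in\mathcal C. \tag{7}$$

*Proof.* The first two claims follow from Proposition 3.2(ii).

List the functions $\xi_i$ of all blocks in lexicographic order and append the zero function. Call the list $\psi_1,\dots,\psi_J$. The function

$$S(\chi,u)=\sum_j[\chi-j+1]\,e^{\psi_j(u)}$$

is continuous and strictly increasing in $\chi\in[0,J]$. Let $\chi(u)$ solve $S(\chi,u)=1$, and let $w_j$ be the $j$-th term of $S(\chi(u),u)$. The $w_j$ with $j<J$ are exactly the weights $p_i$ occurring in (6). By Proposition 3.2(ii) and the inequality $t\le e^t-1$,

$$\|\pi(u)\|\,\phi(u,v)\le\sum_jw_j(\psi_j(v)-\psi_j(u))\le S(\chi(u),v)-1.$$

Thus $\phi(u,v)\ge0$ implies $\chi(v)\le\chi(u)$, and $\phi(u,v)>0$ implies $\chi(v)<\chi(u)$. This proves (M2).

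To prove (7), fix $v$ and put $t=\|u-u'\|$, $\pi=\pi(u)$ and $\pi'=\pi(u')$. The $p_i$ are nondecreasing in $b$ and sum to $b$. By Proposition 3.2(i), $F_\beta$ is therefore Lipschitz in $b$ with constant $L_\beta=5A+A\|v_\beta\|$, and it vanishes at $b=0$. Since $\|L\|\le2AR$, we have $|\phi|\le2AR$. So we may assume $t\le1$.

Along the segment from $u$ to $u'$, Lemma 2.3 and Proposition 3.2(iv) give $\|\dot\pi\|\le2\|\pi\|\|\dot u\|$. Gronwall's inequality yields $\|\pi'-\pi\|\le(e^{2t}-1)\|\pi\|\le7t\|\pi\|$. Replacing $\pi'$ by $\pi$ in the formula for $\phi(u',v)$ thus changes it by at most

$$2\|L\|\,\|\pi'-\pi\|/\|\pi\|=O(ARt).$$

It remains to move each $u_\beta$ to $u'_\beta$ at unit speed, with $b=\pi_\beta>0$ fixed. Along this path, $|\dot\Gamma|=O(A^2R)$ and $|\dot h_{q+1}|=O(A^2R)$. For $i\le q$,

$$|\dot\xi_i|\le A\sqrt n,\qquad|\dot h_i|=O\big(A\sqrt n(A+\Gamma)+A^2R\big).$$

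With $\ell=\sum_{i\le q}p_i$, Lemma 2.3 gives

$$\Big|\Big(\sum_ip_ih_i\Big)^{\displaystyle\cdot}\,\Big|=O\big(\ell A\sqrt n(A+\Gamma)+bA^2R\big). \tag{8}$$

The second entry of the maximum in (4) has derivative $O(bA^2R)$. We distinguish two kinds of blocks.

*Case 1: $b<4\eta$ or $c(u_\beta)\ge3A$.* Then $\ell\le4\eta$ along the path; in the second alternative this follows from Proposition 3.2(iv). Hence $|\dot F|=O(A^2R)(b+\eta\sqrt n)$. By the Cauchy–Schwarz inequality, all such blocks together change (6) by

$$O(A^2Rt)\big(1+\eta\sqrt n(B+1)\big)=O(A^2Rt).$$

*Case 2: $b\ge4\eta$ and $c(u_\beta)<3A$.* Here $Z_\beta(u_\beta)=1$, so all later blocks have weight zero. There is therefore at most one such block.

Along the path $c\le4A-1$, so (5) gives $\sum_ip_ih_i\le b(4A-\frac34\Gamma)$. Consequently $|F+\frac b2\Gamma|\le4Ab$. Also, the first entry in (4) can exceed the second only where $\Gamma<32A$. By (8), the function $F+\frac b2\Gamma$ has derivative $O(bA^2(\sqrt n+R))$. So $F$ changes by at most

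$$O(bA^2)\big(\min\{1,\sqrt n\,t\}+Rt\big).$$

Finally, $b\le\|\pi\|$ and $\min\{1,\sqrt n\,t\}\le n^{\nu/2}t^\nu\le Rt^\nu$. This proves (7). □

Next we exhibit descent points. Let $\mathbf 1_I\in K$ have $X_{I,j}=1$ for all $j$, have $c=1$ if $I=I_0$, and have all other coordinates zero. Its squared norm is $2$ if $I=I_0$, and $1$ otherwise.

Given $u\in\mathcal C$, let $i_\beta$ be the largest $i\le q$ with $\mu_i(u_\beta)\le1$. The binary expansion of $i_\beta$ partitions $\{1,\dots,i_\beta\}$ into a family $\mathcal P_\beta$ of at most $k$ dyadic intervals. Define $y(u)$ blockwise by

$$y_\beta=\lambda_\beta\sum_{I\in\mathcal P_\beta}\mathbf 1_I,\qquad\lambda_\beta=12A\sqrt B\,\frac{\pi_\beta(u)}{\|\pi(u)\|}.$$

**Proposition 3.4.** *If $\pi_{B+1}(u)=0$, then $y(u)\in\mathcal C$ and $\phi(u,y(u))\le-A\sqrt B$.*

*Proof.* We have $\|y(u)\|^2\le144A^2Bk\le R^2$.

We claim that $\Gamma_\beta(u_\beta,y_\beta)\ge\lambda_\beta$. For $i\le i_\beta$, the interval of $\mathcal P_\beta$ containing $i$ has coefficient $1$ in $\gamma_i$, so $\gamma_i\ge\lambda_\beta$. If $i_\beta<q$, every $i>i_\beta$ has $R[\mu_i]=R\ge\lambda_\beta$. If $i_\beta=q$, then $\gamma_{q+1}=c(y_\beta)=\lambda_\beta$. This proves the claim.

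Since $\pi_\beta\le Z_\beta$, formulas (4) and (5) give $F_\beta\le4A\pi_\beta-\frac12(\pi_\beta-\eta)\lambda_\beta$. Now use $\|\pi\|^{-1}\le\sqrt B$ and $\sum_\beta\lambda_\beta\le12AB$ to get

$$\phi(u,y(u))\le4A\sqrt B-6A\sqrt B+6\eta AB^{3/2}\le-A\sqrt B.\qquad\square$$

We now limit what a query can reveal. The *stage* of slot $(I,j)$ in block $\beta$ is

$$(\beta-1)q+\min\{j,\max I\}.$$

Call a point of $\mathcal C$ *$s$-small* if $X_{I,j}\le1/(2n)$ at that point for every slot of stage greater than $s$. A quantity is *determined at stage $s'$* if it is the same for any two labelings that satisfy the stated smallness hypotheses and agree on all slots of stage at most $s'$.

**Proposition 3.5.** *Let $s$ be an integer with $0\le s<Bq$, and let $u$ be $s$-small.*

(i) *$\pi_{B+1}(u)=0$, and $y(u)$ is determined at stage $s+1$.*

(ii) *If $v$ is also $s$-small, the germ of $\phi(u,\cdot)$ at $v$ is determined at stage $s+1$.*

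(iii) *The function $\phi(u,\cdot)$ on $\mathcal C$ is determined at stage $s+4m^2$.*

*Proof.* Write $s=(\beta-1)q+r$ with $0\le r<q$. All slots of earlier blocks have stage at most $s$. We work in block $\beta$ and drop its subscript.

If $\max I\le r$, every slot of $I$ has stage at most $s$. If $\max I>r$, then $X_{I,j}(u)\le1/(2n)$ for all $j>r$. In that case $\kappa''_I(u)=2$, and $\kappa_I(u)$ is attained at some $j\le r+1$. So all $\mu_i$, and all $\xi_i,\theta_i$ with $i\le q$, are determined at stage $s+1$.

Every interval containing $r+1$ is of the second type. Hence

$$\xi_{r+1}\ge A-2k\ge2,\qquad\mu_i\ge2\quad(i\ge r+2).$$

It follows that $Z=1$. Thus all later entries of $\pi$ vanish, and $\pi$ is determined by the earlier blocks. It also follows that $p_i=0$ for $i\ge r+2$, and that $i_\beta\le r+1$. This proves (i).

Call $I$ *unfinished* if $\max I\ge r+2$. All slots of the other intervals have stage at most $s+1$. Unfinished intervals have coefficient zero in every $\gamma_i$, and so does $c$ when $I_0$ is unfinished. Therefore $\Gamma(u,\cdot)$ is determined at stage $s+1$. It remains to examine $\hat\kappa_I$ for unfinished $I$.

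(ii) The last term in the definition (3) of $\hat\kappa_I$ is nondecreasing in $j$. Since $X_{I,r+1}(v)\le1/(2n)$, no index $j>r+1$ attains the minimum near $v$.

A group $G_g$ containing an index greater than $r$ has $g/m\ge(r+1)/n$. Such a group cannot affect $(j/n-\kappa'_I(u))_+$ for $j\le r+1$. So the germ of $\hat\kappa_I(u,\cdot)$ at $v$ involves only slots with $j\le r+1$.

(iii) Let $g=\lceil r/m^2\rceil+1\le m$. All indices in $G_g$ exceed $r$, so $\kappa'_I(u)<(g+1)/m$. Thus $\kappa'_I(u)$ involves only indices up to $gm^2<r+2m^2$. For $j>r+4m^2$, we have $j/n>(g+2)/m$, so the $j$-th entry in $\hat\kappa_I$ is at least $2A$.

Delete these entries from every unfinished $\hat\kappa_I$. Fix $v$ and an index $i$ with $p_i>0$. If the deletion changes $\hat\xi_i(u,v)$, then some unfinished $I\ni i$ contributes at least $2A$ to the sum in $\hat\xi_i$, both before and after the deletion. The intervals $I\ni i$ that are not unfinished contribute at least $\gamma_i\ge\Gamma$, by Proposition 3.2(iii). Both values of $\hat\xi_i$ are therefore at most $-A-\Gamma$, so $h_i$ does not change.

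Hence only slots of stage at most $s+4m^2$ matter. □

**Theorem 3.2.** *Let $\nu\in(0,1]$, and let $\varepsilon$ be sufficiently small in terms of $\nu$. There is a finite-dimensional compact convex set $C$ of diameter at most $1$ with the following property. Suppose that a possibly randomized method uses at most $N_1$ descent and local queries and at most $N_2$ section queries. Suppose that, for every $f$ on $C$ satisfying (A1)–(A4) and every valid oracle, it returns an $\varepsilon$-solution with probability at least $1/2$. Then*

$$N_1\ge\big(\varepsilon\ln^7(1/\varepsilon)\big)^{-\tau}\qquad\text{or}\qquad N_2\ge\big(\varepsilon\ln^7(1/\varepsilon)\big)^{-\sigma}.$$

*Proof.* Let $n$ be the largest power of $8$ not exceeding $(\varepsilon\ln^6(1/\varepsilon))^{-2/\nu^2}$, and take $d\ge32n^3R^2Bq$. With $c_0$ the absolute constant in (7), put

$$C=\frac{\mathcal C}{2R},\qquad f(u,v)=\frac{\phi(2Ru,2Rv)}{c_0A^2R(2R)^\nu}.$$

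By Proposition 3.3, (A1)–(A4) hold. The margin $A\sqrt B$ of Proposition 3.4 becomes

$$\frac1{12c_0A^3(2R)^\nu}\ge\frac{c_1}{(\ln n)^5\,n^{\nu^2/2}}>\varepsilon,$$

where $c_1>0$ is absolute. We identify points of $C$ with their multiples in $\mathcal C$. Whenever $\pi_{B+1}(u)=0$, the point $u$ is not an $\varepsilon$-solution, and we let the descent oracle return $y(u)$.

We claim that $N_1+4m^2N_2\ge Bq$. Suppose not. Fix the random choices of the method, and draw all labels independently and uniformly. Keep a counter that starts at $0$. It increases by $1$ after each descent or local query, and by $4m^2$ after each section query. The counter stays below $Bq$.

Call a query, or the output, *good* if its points are $s$-small, where $s$ is the counter when it is made. Let $\mathcal E_s$ be the event that the counter takes the value $s$ after good queries only. By Proposition 3.5 and induction, two labelings in $\mathcal E_s$ that agree up to stage $s$ produce the same history up to that moment. So on $\mathcal E_s$, the next query or output coincides with a function $U_s$ of the labels of stage at most $s$.

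A point of $\mathcal C$ has at most $4n^3R^2$ coordinates larger than $1/(2n^{3/2})$. The labels of later stages are independent of $U_s$, which consists of at most two points. Hence $U_s$ fails to be $s$-small with probability at most $8n^3R^2/d$.

Summing over $s<Bq$, we find that all queries and the output are good with probability at least $3/4$. By Proposition 3.5(i), the output is then not an $\varepsilon$-solution. Averaging over the random choices of the method gives a labeling on which it succeeds with probability at most $1/4$. This contradiction proves the claim.

Therefore $N_1\ge n^{1+\nu}/4$ or $N_2\ge n^{1/3+\nu}/16$. The choice of $n$ and (2) give the stated bounds for small $\varepsilon$. □

**Remark 3.2.** The formulas define $f(u,\cdot)$ as a finite convex function on the whole finite-dimensional space, and $f(P_Cu,v)$ is jointly continuous there. So the examples satisfy hypotheses (f1)–(f4) of [17]. For $\nu=1$ they are Lipschitz in both variables, with absolute constants. The set $C$ is the intersection of a ball and a polyhedral cone of very large dimension. No lower bound is claimed for a prescribed set or a fixed dimension.

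**Remark 3.3.** Let $\nu=1$, and suppose that each $f(u,\cdot)$ has a subgradient $w$ at $u$ with $\|w\|=O(1)$. Given a descent point $y$ at $x$, put $u=x+\frac\varepsilon4(y-x)$. Then $f(u,y)<-\varepsilon/4$, and so $\langle w,x-u\rangle\ge\varepsilon^2/16$. Projecting $x$ onto $Q(u)$ lowers its squared distance to the point of Lemma 2.1 by at least a constant times $\varepsilon^4$. This is the argument behind [17, (22)], and it stops after $O(\varepsilon^{-4})$ steps. By Theorem 3.2, the exponent $4$ cannot be lowered with descent and local queries alone.

A section query can simulate the other two kinds, and $\sigma\ge3/\nu$ exactly when $\nu\le2/3$. Theorems 3.1 and 3.2 therefore give the following result.

**Theorem 3.3.** *Fix $\nu\in(0,1]$, and consider the worst case over all $H$, $C$ and $f$ satisfying (A1)–(A4). The following hold up to powers of $\ln(1/\varepsilon)$.*

(i) *Let $\max\{\sigma,3/\nu\}<\tau'<\tau$. Among methods making $O(\varepsilon^{-\tau'})$ descent and local queries, the least possible number of section queries is $\varepsilon^{-\sigma}$. Algorithm 3.1 attains it with projections onto sublevel sets.*

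(ii) *If $\nu\le2/3$, the least possible total number of queries is $\varepsilon^{-\sigma}$.*

For $2/3<\nu\le1$, the exponent of the total number of queries lies between $\sigma$ and $3/\nu$. We have not determined it.
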